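\documentclass[english]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}_{\mu,L}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Proof of the Exact Convergence Rate of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exact worst-case bound on
$(f(x_N)-f_*)/\|x_0-x_*\|^2$ for gradient descent on $\mu$-strongly convex,
$L$-smooth functions, for every $\mu\in[0,L)$ and every constant stepsize in
$(0,2/L)$. The bound was conjectured by Drori and Teboulle ($\mu=0$) and by
Taylor, Hendrickx, and Glineur ($\mu>0$), and was first proved by Kim. Our
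proof shows that one explicit three-term potential does not increase along the
iterates. It starts from the definitions, and every computation is done by
hand.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a differentiable function to be minimized. Starting from
$x_0\in\R^d$, gradient descent with constant stepsize $\gamma>0$ generates the
points
\begin{equation}
  \tag{GD}\label{eq:gd}
  x_{k+1}=x_k-\gamma\nabla f(x_k),\qquad k=0,1,\ldots.
\end{equation}
The largest possible error after $N\geq1$ steps is known exactly. The purpose
of this paper is to derive it by an elementary argument that looks at one step
at a time.

\subsection{Assumptions}

Let $0\leq\mu<L<\infty$. We write $f\in\calF$ if $f$ has a minimizer and is
$\mu$-strongly convex and $L$-smooth, meaning that
\begin{equation}
  \label{eq:class}
  \frac{\mu}{2}\|w\|^2\leq f(x+w)-f(x)-\langle\nabla f(x),w\rangle
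  \leq\frac{L}{2}\|w\|^2\qquad\text{for all }x,w\in\R^d.
\end{equation}
The symbol $x_*$ stands for any minimizer, and $f_*$ for the minimum value.

\subsection{History of the problem}

Drori and Teboulle \cite{DT} cast the search for the worst case of a
first-order method as an optimization problem, the \emph{performance
estimation problem} (PEP). Its numerical solutions led them to conjecture the
statement below for $\mu=0$. Taylor, Hendrickx, and Glineur \cite{THG}
extended the conjecture to $\mu>0$, and Kim \cite{Kim} proved it in full.

\begin{theorem}[Kim \cite{Kim}]
  \label{thm:main}
  Let $f\in\calF$ and $\gamma\in(0,2/L)$. Then \eqref{eq:gd} gives
  \begin{equation}
    \label{eq:main}
    f(x_N)-f_*\leq\max\left\{
    \frac{1}{1+\gamma L\sum_{j=1}^{2N}(1-\gamma\mu)^{-j}},\,
    (1-\gamma L)^{2N}\right\}\frac{L\|x_0-x_*\|^2}{2},
  \end{equation}
  where the sum is read as $+\infty$ if $\gamma\mu=1$.
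\end{theorem}

Examples attaining equality go back to \cite{DT,THG}; we recall them in
Remark~\ref{rmk:sharp}. Rotaru, Glineur, and Patrinos \cite{RGP} showed that
the same maximum is the exact bound on
$\|\nabla f(x_N)\|^2/(2L(f(x_0)-f_*))$.

\subsection{Previously known proofs}

To our knowledge, the proof in \cite{Kim} is the only earlier one that covers
all of Theorem~\ref{thm:main}. It constructs a PEP certificate for the
gradient norm bound of \cite{RGP}, develops a duality between certificates for
the two criteria, and shows that the dual certificate has nonnegative
multipliers. A matrix inversion and a semidefinite decomposition in that proof
are verified by computer algebra.

The other proofs we know of assume $\mu=0$. Stepsizes $\gamma\leq1/L$ are
treated in \cite{DT,TV}. For the optimal stepsize and $N\geq3$, Zhang
\cite{Zhang} used Brouwer's theorem to obtain the certificate conjectured by
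Grimmer, Shu, and Wang \cite{GSW}.

Closest to this paper are two works on stochastic gradient methods, whose
noiseless case is Theorem~\ref{thm:main} for $\mu=0$ and $\gamma\leq3/(2L)$.
Grimmer and Shen \cite{GS} compare the iterates with an auxiliary point that
moves toward $x_k-\nabla f(x_k)/L$. Moving comparison points had been used
earlier for the subgradient method by Zamani and Glineur \cite{ZG}. Grimmer
and Shen also interpret their argument through the Moreau envelope
\[
  f_s(x)=\min_p\Big\{f(p)+\frac{1}{2s}\|x-p\|^2\Big\},\qquad f_0=f.
\]
Condat and Richt\'arik \cite[Lem.~3.2]{CR} take the envelope itself as the
potential, and show that $f_{2\gamma(N-k)}(x_k)$ is nonincreasing in $k$. For
$\gamma>3/(2L)$ this is false at the last step, as $f(x)=\frac L2\|x\|^2$
shows.

\subsection{Our strategy}

We prove that $N$ gradient steps bring the function value below a Moreau
envelope at the starting point. For $\mu=0$ and $\gamma\leq3/(2L)$, this is
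the bound that follows from \cite[Lem.~3.2]{CR}.

\begin{theorem}
  \label{thm:envelope}
  Let $f\in\calF$, $\gamma\in(0,2/L)$, and
  \[
    s=\gamma\min\bigg\{\sum_{j=1}^{2N}(1-\gamma\mu)^{-j},\,
    \sum_{j=1}^{2N}(1-\gamma L)^{-j}\bigg\},
  \]
  where negative powers of $0$ are read as $+\infty$. Then \eqref{eq:gd} gives
  \begin{equation}
    \label{eq:envelope}
    f(x_N)\leq f(p)+\frac{1}{2s}\|x_0-p\|^2\qquad\text{for all }p\in\R^d.
  \end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows from one choice of $p$. In
Section~\ref{sec:prelim} we reduce Theorem~\ref{thm:envelope} to a single
parameter regime by widening the interval $[\mu,L]$, a device taken from
\cite{Kim}. Section~\ref{sec:potential} contains the new ingredient, which is
the potential. With $n$ steps remaining, it puts weight $(1-\gamma L)^{2n}$ on
the current function value and the remaining weight on an envelope term. This
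mixture lets the moving-point argument of \cite{ZG,GS,CR} work for all
stepsizes and all $\mu\geq0$. Section~\ref{sec:proof} concludes the proof, and
Appendix~\ref{app:order} checks the scalar inequalities that it uses. None of
the cited results is needed in the proof.

\section{Preliminaries and notation}
\label{sec:prelim}

As in \cite{RGP,Kim}, put $\rho=1-\gamma L$ and $\eta=1-\gamma\mu$, so that
$-1<\rho<\eta\leq1$. For $n\geq1$ let $E_n(0)=+\infty$ and
\begin{equation}
  \label{eq:E}
  E_n(r)=\sum_{j=1}^{2n}r^{-j}=(1+r)\sum_{j=1}^{n}r^{-2j}\qquad(r\neq0).
\end{equation}
Thus $s=\gamma\min\{E_N(\eta),E_N(\rho)\}$. On $(-1,0)$ the function $E_n$
increases continuously from $0$ to $+\infty$. On $(0,1]$ it decreases
continuously from $+\infty$ to $2n$.

\subsection{Reduction to one regime}

\begin{lemma}
  \label{lem:reduction}
  It suffices to prove Theorem~\ref{thm:envelope} when
  \begin{equation}
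    \label{eq:regime}
    L=1,\qquad 0<-\rho<\eta\leq1,\qquad E_N(\rho)\leq E_N(\eta).
  \end{equation}
\end{lemma}

\begin{proof}
  Since $\rho\neq\eta$, we have $0<s<\infty$. The set
  $\{r\in(-1,1]:\gamma E_N(r)\geq s\}$ is an interval $[\rho',\eta']$
  containing $\rho$ and $\eta$, with $-1<\rho'<0$ and
  $s=\gamma E_N(\rho')\leq\gamma E_N(\eta')$. By \eqref{eq:E} we have
  $E_N(-\rho')>E_N(\rho')$, so $-\rho'<\eta'$. Replace $\mu$ by
  $(1-\eta')/\gamma\in[0,\mu]$ and $L$ by $(1-\rho')/\gamma\in[L,2/\gamma)$.
  This preserves \eqref{eq:class} and the value of $s$. Finally, replace
  $(f,\gamma,\mu,L)$ by $(f/L,\gamma L,\mu/L,1)$. The iterates, $\rho$, and
  $\eta$ are unchanged, and both sides of \eqref{eq:envelope} are divided by
  $L$.
\end{proof}

We assume \eqref{eq:regime} in the rest of this section, in
Section~\ref{sec:potential}, and in Appendix~\ref{app:order}. With
$m=\mu/(1-\mu)$ and $c=\eta-\rho=\gamma(1-\mu)$, we have
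\begin{equation}
  \label{eq:basic}
  \gamma=1-\rho>1,\qquad(1+m)c=\gamma,\qquad mc=1-\eta.
\end{equation}

\subsection{An auxiliary convex function}

Write $x^+=x-\nabla f(x)$ and define
\[
  \psi(z)=\sup_{p\in\R^d}\Big\{f(p)-\frac12\|p-z\|^2\Big\},\qquad
  \dom\psi=\{z:\psi(z)<\infty\}.
\]
This is the classical way of representing a smooth convex function as a Moreau
envelope \cite{Moreau}. The next lemma is a form of the interpolation
inequality of \cite{THG}.

\begin{lemma}
  \label{lem:psi}
  Let $x\in\R^d$ and $g=\nabla f(x)$. There is a convex function
  $B_x:\R^d\to[0,\infty]$ with $B_x(0)=0$ such that, for all $v\in\R^d$,
  \begin{equation}
    \label{eq:expand}
    \psi(x^++v)=f(x)-\frac12\|g\|^2+\langle g,v\rangle+\frac m2\|v\|^2+B_x(v).
  \end{equation}
  In particular, $\psi(x^+)=f(x)-\frac12\|g\|^2$, and for all $z\in\R^d$,
  \begin{equation}
    \label{eq:upper}
    f(x)\leq\psi(z)+\frac12\|x-z\|^2-\frac{1+m}{2}\|x^+-z\|^2.
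  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{eq:class}, the function
  $R(w)=f(x+w)-f(x)-\langle g,w\rangle-\frac\mu2\|w\|^2$ is convex and
  $0\leq R(w)\leq\frac{1-\mu}{2}\|w\|^2$. For $p=x+w$ and $z=x^++v$,
  completing the square gives
  \[
    f(p)-\frac12\|p-z\|^2=f(x)-\frac12\|g\|^2+\langle g,v\rangle
    +\frac m2\|v\|^2+R(w)-\frac{1-\mu}{2}\|w-(1+m)v\|^2.
  \]
  Hence \eqref{eq:expand} holds with
  $B_x(v)=\sup_{e\in\R^d}\{R((1+m)v+e)-\frac{1-\mu}{2}\|e\|^2\}$, a supremum
  of convex functions of $v$. The choice $e=0$ gives $B_x\geq0$, and the upper
  bound on $R$ gives $B_x(0)=0$. By \eqref{eq:expand}, the right side of
  \eqref{eq:upper} equals $f(x)+B_x(z-x^+)$.
\end{proof}

\section{A potential for gradient descent}
\label{sec:potential}

\subsection{Choosing the coefficients}

The index $n\geq0$ counts the steps that remain. Let $a_n=\rho^{2n}$ and
$b_n=\eta^{2n}$. Put $t_0=K_0=0$ and, for $n\geq1$,
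\[
  t_n=\frac{\gamma}{1-a_n}\sum_{j=0}^{2n-1}(\eta^j-\rho^j)>0,\qquad
  K_n=\frac{(1+m)(b_n-a_n)}{t_n}.
\]
For $x\in\R^d$ and $z\in\dom\psi$, the potential is
\begin{equation}
  \label{eq:V}
  V_n(x,z)=a_nf(x)+(1-a_n)\psi(z)+\frac{K_n}{2}\|x^+-z\|^2.
\end{equation}
Note that $V_0(x,z)=f(x)$. Each step of the analysis uses two points on the
segment from $x^+$ to $z$, whose positions are determined by
\[
  \alpha_n=c+\eta\Big(\frac{b_n}{a_n}-1\Big),\qquad\beta_n=c+\eta t_n.
\]

\begin{lemma}
  \label{lem:identities}
  For every $n\geq0$,
  \begin{gather}
    K_nt_n=(1+m)(b_n-a_n)=(1-a_n)(1-mt_n),\label{eq:id1}\\
    \gamma a_n\alpha_n+(1-a_n)\beta_n=(1-a_{n+1})t_{n+1}.\label{eq:id2}
  \end{gather}
\end{lemma}

\begin{proof}
  Summing the geometric series, with $\gamma\mu=1-\eta$ and $\gamma=1-\rho$,
  gives
  \[
    \mu(1-a_n)t_n=(1-b_n)-\mu(1-a_n)=(1-\mu)(1-a_n)-(b_n-a_n).
  \]
  Division by $1-\mu$ yields \eqref{eq:id1}. By \eqref{eq:basic} we have
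  $\beta_n=t_n+c(1-mt_n)$, so
  $(1-a_n)\beta_n=(1-a_n)t_n+\gamma(\eta^{2n}-\rho^{2n})$. Adding
  $\gamma a_n\alpha_n=\gamma(\eta^{2n+1}-\rho^{2n+1})$ yields \eqref{eq:id2}.
\end{proof}

\begin{lemma}
  \label{lem:order}
  For $0\leq n\leq N$, we have $K_n\leq(1+m)a_n$ and
  $0<\alpha_n\leq\beta_n\leq t_{n+1}$.
\end{lemma}

The proof is given in Appendix~\ref{app:order}.

\subsection{Analysis of one step}

\begin{lemma}
  \label{lem:step}
  Let $0\leq n<N$, $x\in\R^d$, and $\bar x=x-\gamma\nabla f(x)$. For every
  $z\in\dom\psi$ there is $\bar z\in\dom\psi$ such that
  $V_n(\bar x,\bar z)\leq V_{n+1}(x,z)$.
\end{lemma}

\begin{proof}
  Write $g=\nabla f(x)$ and $B=B_x$, and drop the index $n$ from
  $a_n,K_n,\alpha_n,\beta_n$. Define $u$ and $\bar z$ by
  \[
    z=x^++t_{n+1}u,\qquad\bar z=x^++\beta u.
  \]
  Put $G=(1-a_{n+1})t_{n+1}$, which equals $\gamma a\alpha+(1-a)\beta$ by
  \eqref{eq:id2}, and
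  \[
    Q=\psi(x^+)+\frac{a_{n+1}}{2}\|g\|^2+G\langle g,u\rangle+\frac G2\|u\|^2.
  \]
  We prove the following chain, from right to left:
  \begin{equation}
    \label{eq:chain}
    V_n(\bar x,\bar z)\leq Q+aB(\alpha u)+(1-a)B(\beta u)
    \leq Q+(1-a_{n+1})B(t_{n+1}u)=V_{n+1}(x,z).
  \end{equation}

  \emph{Step} 1. For the equality, insert $f(x)=\psi(x^+)+\frac12\|g\|^2$ and
  the expansion \eqref{eq:expand} of $\psi(z)$ into $V_{n+1}(x,z)$. The
  coefficient of $\frac12\|u\|^2$ is
  $(1-a_{n+1})mt_{n+1}^2+K_{n+1}t_{n+1}^2$, which equals $G$ by
  \eqref{eq:id1}.

  \emph{Step} 2. Since $B$ is convex and $B(0)=0$, we have
  $B(\tau u)\leq\tau B(t_{n+1}u)/t_{n+1}<\infty$ for $0\leq\tau\leq t_{n+1}$.
  By Lemma~\ref{lem:order} this applies to $\tau=\alpha$ and $\tau=\beta$. In
  particular, $\bar z\in\dom\psi$. The second inequality in \eqref{eq:chain}
  follows, because $B\geq0$ and because $\gamma>1$ gives
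  $a\alpha+(1-a)\beta\leq G$.

  \emph{Step} 3. Bound $f(\bar x)$ by \eqref{eq:upper}, with $x^++\alpha u$ as
  the comparison point. Since $\bar x=x^++\rho g$, we get
  \begin{equation}
    \label{eq:step3}
    V_n(\bar x,\bar z)\leq a\psi(x^++\alpha u)+(1-a)\psi(x^++\beta u)
    +\frac a2\|\rho g-\alpha u\|^2+\frac12\Phi(\bar x^+-x^+),
  \end{equation}
  where
  \[
    \Phi(y)=K\|y-\beta u\|^2-(1+m)a\|y-\alpha u\|^2.
  \]
  Multiplying \eqref{eq:id1} by $\eta$ and using $\eta(1-mt_n)=1-m\beta$ gives
  \begin{equation}
    \label{eq:J}
    J:=K(\beta-c)=(1+m)a(\alpha-c)=(1-a)(1-m\beta).
  \end{equation}
  The function $\Phi$ is concave by Lemma~\ref{lem:order}, and
  $\nabla\Phi(cu)=0$ by \eqref{eq:J}. Therefore
  \[
    \Phi(y)\leq\Phi(cu)=J(\beta-\alpha)\|u\|^2\qquad\text{for all }y.
  \]
  Insert this bound into \eqref{eq:step3} and expand both values of $\psi$ by
  \eqref{eq:expand}. The result is $\psi(x^+)+aB(\alpha u)+(1-a)B(\beta u)$
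  plus a quadratic form in $g$ and $u$. In this form, the coefficient of
  $\frac12\|g\|^2$ is $a\rho^2=a_{n+1}$, and that of $\langle g,u\rangle$ is
  $(1-\rho)a\alpha+(1-a)\beta=G$. By \eqref{eq:J} and \eqref{eq:basic}, the
  coefficient of $\frac12\|u\|^2$ is
  \[
    \alpha\big[(1+m)a\alpha-J\big]+\beta\big[m(1-a)\beta+J\big]
    =\gamma a\alpha+(1-a)\beta=G.
  \]
  These are the coefficients in $Q$, which proves the first inequality in
  \eqref{eq:chain}.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}

We use the identity $1+\gamma LE_N(\rho)=\rho^{-2N}$, which follows from
$\gamma L=1-\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
  By Lemma~\ref{lem:reduction} we may assume \eqref{eq:regime}. Then
  $s=\gamma E_N(\rho)$ and $a_N=1/(1+s)$. Start from $z_0=p^+\in\dom\psi$ and
  apply Lemma~\ref{lem:step} with $n=N-1,\ldots,0$. This produces points
  $z_1,\ldots,z_N$ with
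  \[
    f(x_N)=V_0(x_N,z_N)\leq\cdots\leq V_N(x_0,z_0)
    \leq\psi(z_0)+\frac{a_N}{2}\|x_0-z_0\|^2,
  \]
  where the last inequality is \eqref{eq:upper} combined with
  $K_N\leq(1+m)a_N$. By Lemma~\ref{lem:psi}, the right side equals
  \[
    f(p)-\frac12\|\nabla f(p)\|^2+\frac{\|x_0-p+\nabla f(p)\|^2}{2(1+s)}
    =f(p)+\frac{\|x_0-p\|^2}{2s}-\frac{\|x_0-p-s\nabla f(p)\|^2}{2s(1+s)}.
  \]
  Dropping the last term gives \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take $p=x_*+(x_0-x_*)/(1+sL)$ in Theorem~\ref{thm:envelope}. By
  \eqref{eq:class} we have $f(p)\leq f_*+\frac L2\|p-x_*\|^2$, so
  \[
    f(x_N)-f_*\leq\frac{L+sL^2}{2(1+sL)^2}\|x_0-x_*\|^2
    =\frac{1}{1+sL}\cdot\frac{L\|x_0-x_*\|^2}{2}.
  \]
  Since $1+sL=\min\{1+\gamma LE_N(\eta),\rho^{-2N}\}$, this is
  \eqref{eq:main}.
\end{proof}

\begin{remark}
  The coefficients in \eqref{eq:V} come from the two extreme quadratics. Under
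  \eqref{eq:regime}, $\min_zV_n(x,z)$ equals $\rho^{2n}f(x)$ for
  $f=\frac12\|\cdot\|^2$ and $\eta^{2n}f(x)$ for $f=\frac\mu2\|\cdot\|^2$. In
  both cases it is exactly the function value reached from $x$ in $n$ steps.
  The first requirement determines $a_n$, and for $\mu>0$ and $n\geq1$ the
  second determines $K_n$.
\end{remark}

\begin{remark}
  \label{rmk:sharp}
  The examples of \cite{DT,THG} show that \eqref{eq:main} is exact. If
  $E_N(\rho)\leq E_N(\eta)$, equality holds for $f(x)=\frac L2\|x\|^2$.
  Otherwise $\eta>0$ and $s=\gamma E_N(\eta)$, and we take
  \[
    f(x)=\frac L2\|x\|^2-\frac{L-\mu}{2}\max\{\|x\|-1,0\}^2,\qquad
    \|x_0\|=1+sL.
  \]
  By induction, $\|x_k\|=1+\gamma L\sum_{j=1}^{2N-k}\eta^{-j}$ for $k\leq N$.
  Substitution gives $f(x_N)=\frac L2(1+sL)$, which is equality in
  \eqref{eq:main}.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:order}}
\label{app:order}

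Since $b_n\geq a_n$, we have $\alpha_n\geq c>0$. Both $K_n\leq(1+m)a_n$ and
$\alpha_n\leq\beta_n$ are trivial for $n=0$. For $1\leq n\leq N$, each is
equivalent to $b_n/a_n\leq1+t_n$. Because
$1-a_n=\gamma\sum_{j=0}^{2n-1}\rho^j$, we have
\[
  1+t_n=\frac{\sum_{j=0}^{2n-1}\eta^j}{\sum_{j=0}^{2n-1}\rho^j}
  =\frac{b_n}{a_n}\cdot\frac{E_n(\eta)}{E_n(\rho)}.
\]
So we need $E_n(\eta)\geq E_n(\rho)$, a fact also found in
\cite[Prop.~2.12]{RGP}. By \eqref{eq:E}, the ratio $E_n(\eta)/E_n(\rho)$ is
the weighted average of the numbers $\frac{1+\eta}{1+\rho}(\rho/\eta)^{2j}$,
$j=1,\ldots,n$, with weights $\rho^{-2j}$. These numbers decrease in $j$, so
the ratio decreases in $n$. It is at least $1$ for $n=N$ by
\eqref{eq:regime}, and hence for all $n\leq N$.

It remains to show $\beta_n\leq t_{n+1}$. Since
$a_n-a_{n+1}=\gamma(1+\rho)a_n$, the identity \eqref{eq:id2} expresses
$t_{n+1}$ as the convex combination
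\begin{equation}
  \label{eq:average}
  t_{n+1}=\frac{a_n-a_{n+1}}{1-a_{n+1}}\cdot\frac{\alpha_n}{1+\rho}
  +\frac{1-a_n}{1-a_{n+1}}\cdot\beta_n.
\end{equation}
It is therefore enough to prove $(1+\rho)\beta_n\leq\alpha_n$, which we do by
induction. For $n=0$ it holds because $\alpha_0=\beta_0=c$ and $\rho<0$. If it
holds for $n$, then \eqref{eq:average} gives $(1+\rho)t_{n+1}\leq\alpha_n$.
Using $\alpha_n=\eta b_n/a_n-\rho$ and $\eta>|\rho|>\rho^2$, we obtain
\[
  \alpha_{n+1}-(1+\rho)\beta_{n+1}
  \geq\alpha_{n+1}-\eta\alpha_n-(1+\rho)c
  =(\eta-\rho^2)\Big(\frac{b_{n+1}}{a_{n+1}}-1\Big)\geq0.
\]
This closes the induction. \qed

\end{document}
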